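# Dealing from a Nearby Deck: Backward-Stable Execution of Stacked LCUs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stacked linear combination of unitaries (S-LCU) can have an exponentially small success probability, and no efficient method prepares its output in general unless BQP = PP. We show that this obstruction disappears after an inverse-polynomial change to the layers. Given any $l$ postselected layers and any $\delta>0$, our quantum algorithm makes $\mathrm{poly}(l,1/\delta)$ calls to them and prepares the exact output of a stack whose layers are each within $\delta$ of the given ones. Nothing is assumed about success probabilities, condition numbers or the distribution of the parameters. Every postselected expectation value that tolerates inverse-polynomial errors in the layers can therefore be estimated in polynomial time. In particular, the error-tolerant part of PostBQP is exactly BQP. For the free fermion S-LCU, estimating an error-tolerant normalised loss is BQP-complete.

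## I. Introduction

Non-unitary operations widen the range of states that a quantum circuit can express, at the price of postselection. One such operation is often affordable. In a sequence the success probabilities multiply, and the cost becomes exponential. This cost is not believed to be removable in general: postselection raises the power of quantum computation from BQP to PP [1], and any fixed gate that is not a multiple of a unitary suffices to do so [2].

Khatri, Zohren and Matos [3] recently proposed a sequence of linear combinations of unitaries (LCUs) [4] as a variational ansatz. For $l$ layers of $k$ fermionic Gaussian unitaries on $n$ qubits, they bound the variance of the loss and compare a gate count of $O(lkn^2)$ with a classical cost of $O(k^{2l}n^3)$. The comparison leaves out postselection, which they list, together with noise, among the obstacles to a real separation. This obstacle is central, because the unnormalised loss has since been shown to admit efficient classical sampling [5].

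Several methods reduce the cost of preparing the normalised state. Amplitude amplification saves a square root [6]. Oblivious amplification applies when each layer is close to a multiple of a unitary [7]. Time marching pays the ratio of the product of the layer norms to the norm of the output [8]. Linear-system methods pay for the growth of the propagators and the decay of the solution [9, 10], or for an instance-dependent substitute for the condition number [11]. All of them aim at the true output, for which exponential lower bounds are known [12]. This leaves open what can be done in polynomial time with an arbitrary stack, such as one produced by training.

We answer this question using the standard of accuracy of numerical analysis: an algorithm is *backward stable* if it solves a nearby problem exactly [13]. We prove that **every postselected circuit has a backward-stable implementation of polynomial cost**. If a loss is insensitive to errors of size $\delta$ in the layers, it can be estimated with $\mathrm{poly}(l,1/\delta)$ calls to them, however small the success probability. Postselection thus adds no power to computations that tolerate all errors of inverse-polynomial norm. This contrasts with independent local noise, against which Harley, Witteveen and Malz showed that the full power of postselection can be protected [14].

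Our algorithm assigns a weight to each layer and moves the state through the stack by maps that are close to isometric on it. Whenever these maps lose amplitude, the loss proves that one weight can safely be doubled. Only polynomially many doublings are possible. The maps are built from the Kalman recursion [15], using a history-space linear system as in Ref. [9] and singular value transformation [16]. The analysis borrows the backward pass of the Rauch–Tung–Striebel smoother [17]. It also uses the idea, familiar from linear cocycles [18], that small perturbations can move a vector between directions with different growth rates. To our knowledge the weight certificates, the calibration procedure and the resulting theorem are new.

Section II fixes the model, and Section III constructs the algorithm. Section IV treats stable losses and their complexity, and Section V specialises to fermionic Gaussian unitaries. We end with further applications and the limits of the guarantee. Proofs are collected in the appendices.

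## II. S-LCU Description

An LCU $L_j=\sum_{i=1}^k a_i^jU_i^j$, with nonnegative coefficients summing to one, is implemented by a unitary $W_j$ on $n$ system qubits and $n_{\rm a}$ ancillas:

$$L_j=(\langle0|\otimes I)\,W_j\,(|0\rangle\otimes I).\tag{1}$$

We use nothing about the layers beyond Eq. (1), which implies $\|L_j\|\le1$. A *stack* is therefore any sequence of unitaries $W=(W_1,\dots,W_l)$, and every circuit with intermediate postselections is a stack. A *query* is one controlled use of some $W_j$ or $W_j^\dagger$. Norms are Euclidean or operator norms.

The input is $\psi_0=|0\rangle^{\otimes n}$. With $A=L_l\cdots L_1$ and an efficiently measurable observable $O$ of norm at most one, we write

$$p_{\rm s}=\|A\psi_0\|^2,\qquad m=\langle A\psi_0|O|A\psi_0\rangle,\qquad \mu(W)=m/p_{\rm s}.$$

The *output state* is $A\psi_0/\sqrt{p_{\rm s}}$. A *$\delta$-neighbour* of $W$ is a stack $\widetilde W$ with nonzero success probability such that

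$$\|\widetilde W_j-W_j\|\le\delta\qquad(1\le j\le l).$$

Our task is to prepare the output state of some $\delta$-neighbour.

As an example, take a uniform superposition over $2^n$ items and repeatedly halve the amplitude of all but one marked item. The output converges to the marked item, so it is hard to prepare. An error of size $O(2^{-n/2})$ can erase the marked amplitude at the start, however, and our algorithm is free to follow that neighbour. For general stacks, our proof both erases amplitude and inserts it.

## III. Backward-Stable Execution of the S-LCU

Fix $0<\delta<1$ and set

$$\alpha=\frac{\delta}{12l},\quad \gamma=\frac1{8l^2},\quad \kappa=\frac8\gamma,\quad \tau=\frac{\gamma\alpha^2}{4l},\quad \eta=\frac{\tau\alpha^3}{4\kappa},\quad \Lambda=\frac\kappa\alpha.\tag{2}$$

These numbers and their inverses are bounded by polynomials in $l/\delta$. The lemmas below hold, with the same constants, for every stack of at most $l$ layers.

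### A. Reachable States

A *$\theta$-chain* on $[a,b]$ is a sequence of vectors $x_a,\dots,x_b$ with

$$\|x_j-L_jx_{j-1}\|\le\theta\|x_{j-1}\|\qquad(a<j\le b).\tag{3}$$

If the last term is nonzero, then so are all the others. Let $\mathcal R_t$ be the set of nonzero endpoints of $(\delta/2)$-chains on $[0,t]$ that start at a multiple of $\psi_0$. We call these vectors *reachable*. Each $\mathcal R_t$ is nonempty and closed under multiplication by nonzero scalars.

**Lemma 1.** *Every vector in $\mathcal R_l$ is proportional to the output state of a $\delta$-neighbour of $W$.*

A neighbour can leave one chain for another that grows faster. It inserts a small multiple of the second chain, waits for it to dominate, and then erases the first.

**Lemma 2.** *Let $x$ and $z$ be $\alpha$-chains on $[a,b]$, with $a<b$, $x_a\in\mathcal R_a$ and $z_b\ne0$. If*

$$\frac{\|z_b\|}{\|z_a\|}\ge\frac1{\alpha^2}\,\frac{\|x_b\|}{\|x_a\|},$$

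*then $z_b\in\mathcal R_b$.*

Both lemmas are proved in Appendix A.

### B. Certified Weights

Equation (3) bounds errors relative to an unknown norm. We replace it by an absolute bound, which linear algebra can handle. Choose positive weights $w_0=1,w_1,\dots,w_l$, and put

$$B_j=\frac{w_j}{w_{j-1}}L_j.$$

A *history* of depth $t$ is a sequence $y_0,\dots,y_t$ with

$$y_0\in\mathbb C\psi_0,\qquad \|y_j-B_jy_{j-1}\|\le\eta\quad(1\le j\le t).\tag{4}$$

If the weights grow too quickly, the errors in Eq. (4) are amplified and a history can end anywhere. We rule this out by requiring that some reachable states decay even after weighting.

A *witness* at depth $t\ge1$ is an $\alpha$-chain $x$ on an interval $[s,t]$ with $s<t$, such that $x_s\in\mathcal R_s$, the terms $x_s,\dots,x_{t-1}$ are nonzero, and

$$w_t\|x_t\|\le\alpha^2\,w_s\|x_s\|,\tag{5}$$

$$w_t\|x_t\|\le\kappa\, w_j\|x_j\|\qquad(s\le j<t).\tag{6}$$

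The weights are *certified* if a witness exists at every depth. The algorithm never needs to prepare a witness.

The weights $w_j=\alpha^{2j}$ are certified: take $s=t-1$, any $x_{t-1}\in\mathcal R_{t-1}$, and $x_t=L_tx_{t-1}$.

**Lemma 3.** *Suppose the weights are certified. If $y$ is a history of depth $t$ and $\|y_t\|\ge\tau/2$, then $y_t\in\mathcal R_t$.*

The proof is in Appendix B.

### C. Transport

Starting from $\Sigma_0=|\psi_0\rangle\langle\psi_0|$, define

$$X_j=B_j\Sigma_{j-1}^{1/2},\qquad P_j=X_jX_j^\dagger+\eta^2I,\qquad \Sigma_j=P_j(I+P_j)^{-1}.\tag{7}$$

This is the covariance recursion of a Kalman filter. From it we form two contractions,

$$T_j=X_j(X_j^\dagger X_j+\eta^2I)^{-1/2}=P_j^{-1/2}X_j,\qquad F_j=X_j(X_j^\dagger X_j+\tau^2I)^{-1/2}.$$

The first moves the state through layer $j$. The second has a higher threshold, and serves as a test and as the last step. Set

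$$\xi_0=\psi_0,\qquad \xi_j=T_j\xi_{j-1},\qquad \phi_j=F_j\xi_{j-1}.$$

With $G_j=I+X_j^\dagger X_j/\tau^2$, the *leakage* $g_j\in[0,1]$ is given by

$$g_j^2=\|\xi_{j-1}\|^2-\|\phi_j\|^2=\langle\xi_{j-1}|G_j^{-1}|\xi_{j-1}\rangle,\qquad g_0=0.\tag{8}$$

Since $\eta\le\tau$, we have $\|\xi_j\|\ge\|\phi_j\|$, and hence

$$\|\phi_t\|^2\ge1-\sum_{j=1}^tg_j^2.\tag{9}$$

Running the transport backwards produces histories.

**Lemma 4.** *Let $\|\zeta_t\|\le1$, and define*

$$\zeta_{j-1}=T_j^\dagger(I-\Sigma_j)^{1/2}\zeta_j,\qquad y_j=\Sigma_j^{1/2}\zeta_j,\qquad o_j=\langle\zeta_j|\xi_j\rangle.$$

*Then every $\|\zeta_j\|\le1$, and $y_0,\dots,y_t$ is a history. Moreover, $|o_0|=\|y_0\|$ and $|o_j-o_{j-1}|\le\|y_j\|$ for $1\le j\le t$.*

The central step applies this lemma to the part of the state that leaks. Its history turns out to contain a witness with a factor of two to spare.

**Lemma 5.** *Suppose the weights are certified, and $g_t\ge g_j+\gamma$ for all $0\le j<t$. Then the weights remain certified when $w_t$ alone is doubled.*

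Both lemmas are proved in Appendix C.

Implementing Eq. (7) recursively would have exponential cost. Appendix D avoids this by writing $\Sigma_j$ as a block of a single well-conditioned inverse, which gives the following.

**Lemma 6.** *Suppose $w_j/w_{j-1}\le\Lambda$ for all $j$. For each of the vectors $\xi_j$ and $\phi_j$ there is a circuit whose unnormalised output, on the event that all ancillas read zero, is within $\eta$ of that vector. The circuit uses $\mathrm{poly}(l,1/\delta)$ queries. Its remaining gate count and the time to construct it are $\mathrm{poly}(n,n_{\rm a},l,1/\delta)$.*

### D. Calibration

The weights are found as follows.

1. Set $w_j=\alpha^{2j}$.
2. By sampling the circuits of Lemma 6, obtain estimates $\hat g_j$ with $|\hat g_j-g_j|\le\gamma$.
3. If $\hat g_j\le3j\gamma$ for every $j$, return the circuit for $\phi$ at the last layer.
4. Otherwise, let $t$ be the first index with $\hat g_t>3t\gamma$, and double $w_t$.
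5. If $w_t/w_{t-1}\le\Lambda$, go to step 2. If not, delete the first $t$ layers, renumber the rest and go to step 1. If no layers remain, return the circuit that outputs $\psi_0$.

Deletion happens only when a layer almost annihilates a reachable state. A small error can then produce any state at all, including $\psi_0$.

**Theorem 1.** *Let $W$ be any stack of $l$ layers, and let $0<\delta,\beta<1$. The calibration uses $\mathrm{poly}(l,1/\delta)\log(2/\beta)$ queries and $\mathrm{poly}(n,n_{\rm a},l,1/\delta,\log(2/\beta))$ other operations. It returns a circuit with $\mathrm{poly}(l,1/\delta)$ queries. With probability at least $1-\beta$, this circuit has two properties:*

1. *its ancillas all read zero with probability at least $1/2$;*
2. *on that event, the system is exactly in the output state of a $\delta$-neighbour of $W$.*

The proof is in Appendix E.

> **Result 1: Backward-stable postselection.** For every stack and every $\delta$, the output of some $\delta$-neighbour can be prepared with $\mathrm{poly}(l,1/\delta)$ queries. The bound does not depend on the dimension, the success probability or the spectra of the layers.

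## IV. Stable Losses

We measure the sensitivity of the normalised loss by its spread over neighbours,

$$\Delta_\delta(W)=\sup\{\,|\mu(W')-\mu(W'')| : W',W''\text{ are }\delta\text{-neighbours of }W\,\}.$$

This quantity controls the cost of estimating the loss from both sides.

**Theorem 2.** *Let $W$ have $p_{\rm s}>0$, and let $0<\delta,\varepsilon<1$.*

*(a) With probability at least $2/3$, $\mu(W)$ can be estimated to within $\Delta_\delta(W)+\varepsilon$ using $\mathrm{poly}(l,1/\delta,1/\varepsilon)$ queries and polynomially many other operations.*

*(b) Suppose an algorithm accesses the layers only through $q$ queries, and for every $\delta$-neighbour $W'$ of $W$ it estimates $\mu(W')$ to within $\varepsilon$ with probability at least $2/3$. Then $\Delta_{\delta'}(W)\le2\varepsilon$ for $\delta'=\min\{\delta,1/(8q)\}$.*

Part (a) follows from Theorem 1, and part (b) is the standard hybrid argument [19]; see Appendix F. A $\delta$-neighbour of a $\delta$-neighbour is a $2\delta$-neighbour, so part (a) applies to whole neighbourhoods. For stacks of polynomial depth, the loss can therefore be estimated with polynomially many queries throughout an inverse-polynomial neighbourhood exactly when it is stable at an inverse-polynomial scale.

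Part (a) cannot be obtained by preparing the true output, unless BQP = PP. To see this, take $L_j=\mathrm{diag}(1,\tfrac14)\otimes K_j$, where the $K_j$ have singular values in $[\tfrac12,1]$. Let $r$ be the ratio of the norms of the components with first qubit $|1\rangle$ and $|0\rangle$. One layer of a $\delta$-neighbour sends $r$ to at most

$$\frac{r/4+\delta(1+r)}{1/2-\delta(1+r)}.$$

For $\delta\le1/100$ this keeps $r\le8\delta$, so the expectation of $Z_1$ is stable. Yet the $K_j$ can carry out any PP computation on the other qubits [2].

Now call a promise problem a member of *stable PostBQP* if the following holds for some polynomial $p$. From each instance $x$ one can compute in polynomial time a stack, given by circuits, such that for every $1/p(|x|)$-neighbour the first output qubit gives the right answer with probability at least $2/3$.

> **Result 2: The power of stable postselection.** Stable PostBQP equals BQP, as classes of promise problems. Without the stability requirement, postselected circuits decide all of PP [1].

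Indeed, Theorem 1 followed by a majority vote places stable PostBQP in BQP. Conversely, a unitary circuit with error at most $1/10$ is a single layer that tolerates $\delta=1/20$.

## V. Fermionic Gaussian Unitaries

In the free fermion S-LCU (FF-S-LCU) of Ref. [3], each $U_i^j$ is a phase times the exponential of an anti-Hermitian Majorana bilinear. We take these unitaries to be given as circuits, and set $O=Z_1$.

### Time Complexity: Classical and Quantum

Expanding the layers writes $m$ as the average of $\langle U'\psi_0|O|U\psi_0\rangle$. Here $U$ and $U'$ are independent products of one term per layer, drawn according to the coefficients. Each sample has modulus at most one and can be computed in polynomial time [20]. This is the classical estimator of Ref. [5].

For the normalised loss, consider the problem of deciding whether $\mu\ge1/2$ or $\mu\le-1/2$. Its *stable* version also supplies an integer $1/\delta$ in unary and promises that $\Delta_\delta\le1/4$.

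> **Result 3: The FF-S-LCU trichotomy.** The unnormalised loss can be estimated classically to inverse-polynomial additive error. Deciding the normalised loss is PP-hard. Its stable version is BQP-complete. Both hardness statements hold for $k=2$.

The hardness statements are elementary, and are proved in Appendix G. The new part is membership in BQP, which follows from Theorem 2(a) with $\varepsilon=1/8$. Unless BPP = BQP for promise problems, stable losses therefore give a superpolynomial worst-case separation with all postselection costs included.

## VI. Discussion: Practical Settings and Limitations

Theorem 1 makes no distributional assumption, so it applies at every point of a training run. It also applies to a monitored circuit with a prescribed measurement record, and to non-Hermitian dynamics.

**Corollary 3.** *Let $H$ be any matrix given by a block encoding as in Eq. (1), and let $l$ be a positive integer. With probability at least $2/3$, using $\mathrm{poly}(l,1/\delta)$ queries, one can prepare $u(l)/\|u(l)\|$, where*

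$$\dot u=(H+E(t))\,u,\qquad u(0)=\psi_0,$$

*for some piecewise continuous $E$ with $\sup_t\|E(t)\|\le\delta$.*

Appendix H gives the proof. For the unperturbed solution, the worst-case cost is exponential in the evolution time once the eigenvalues have different real parts [12].

The guarantee has limits. The perturbations depend on the instance and may act on all qubits, so a neighbour need not belong to the same ansatz. They cannot be replaced by independent depolarising noise unless BQP = PP [14]. The algorithm does not test whether a loss is stable. It makes no claim about gradients or cost concentration. Finally, the polynomial has a high degree, and we have not optimised it.

## VII. Conclusion

Every stack of postselected layers lies within $\delta$ of a stack whose output can be prepared with $\mathrm{poly}(l,1/\delta)$ queries, and a single algorithm finds such an output. The two obstacles to running a deep S-LCU are thus linked: a loss can require superpolynomially many queries only if it is sensitive to superpolynomially small errors.

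Two questions remain open. One is the optimal dependence on $l$ and $\delta$. The other is whether training can be regularised to keep the loss stable while it stays classically hard.

## References

[1] S. Aaronson, Quantum computing, postselection, and probabilistic polynomial-time, Proc. R. Soc. A **461**, 3473 (2005).

[2] B. Barch and D. Lidar, Computational complexity and simulability of non-Hermitian quantum dynamics, arXiv:2506.03435.

[3] N. Khatri, S. Zohren and G. Matos, Stacking the deck: tunable trainability in stacked LCUs, arXiv:2607.24686.

[4] A. M. Childs and N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, Quantum Inf. Comput. **12**, 901 (2012).

[5] S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Sec. 10.30.3.

[6] G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. **305**, 53 (2002).

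[7] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, Simulating Hamiltonian dynamics with a truncated Taylor series, Phys. Rev. Lett. **114**, 090502 (2015).

[8] D. Fang, L. Lin and Y. Tong, Time-marching based quantum solvers for time-dependent linear differential equations, Quantum **7**, 955 (2023).

[9] D. W. Berry, High-order quantum algorithm for solving linear differential equations, J. Phys. A **47**, 105301 (2014).

[10] H. Krovi, Improved quantum algorithms for linear and nonlinear differential equations, Quantum **7**, 913 (2023).

[11] J. Li, A new quantum linear system algorithm beyond the condition number and its application to solving multivariate polynomial systems, arXiv:2510.05588.

[12] D. An, J.-P. Liu, D. Wang and Q. Zhao, A theory of quantum differential equation solvers: limitations and fast-forwarding, arXiv:2211.05246.

[13] J. H. Wilkinson, *Rounding Errors in Algebraic Processes* (1963).

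[14] D. Harley, F. Witteveen and D. Malz, Computational complexity of injective projected entangled pair states, arXiv:2509.19963.

[15] R. E. Kalman, A new approach to linear filtering and prediction problems, J. Basic Eng. **82**, 35 (1960).

[16] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, arXiv:1806.01838.

[17] H. E. Rauch, F. Tung and C. T. Striebel, Maximum likelihood estimates of linear dynamic systems, AIAA J. **3**, 1445 (1965).

[18] J. Bochi and M. Viana, The Lyapunov exponents of generic volume-preserving and symplectic maps, Ann. Math. **161**, 1423 (2005).

[19] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. **26**, 1510 (1997).

[20] B. Dias and R. Koenig, Classical simulation of non-Gaussian fermionic circuits, Quantum **8**, 1350 (2024).

[21] J. Haah, Product decomposition of periodic functions in quantum signal processing, Quantum **3**, 190 (2019).

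## Appendix A: Chains and Neighbours

*Proof of Lemma 1.* Take a $(\delta/2)$-chain ending at the given vector. Fix $j$, and rescale so that $\|x_{j-1}\|=1$. Put

$$\Psi=W_j(|0\rangle\otimes x_{j-1}),\qquad \Psi'=\Psi+|0\rangle\otimes(x_j-L_jx_{j-1}).$$

The ancilla-zero component of $\Psi'$ is $x_j\ne0$. The unit vector $\Psi''=\Psi'/\|\Psi'\|$ satisfies $\|\Psi''-\Psi\|\le2\|\Psi'-\Psi\|\le\delta$.

On a complex plane containing $\Psi$ and $\Psi''$, choose $V\in SU(2)$ with $V\Psi=\Psi''$, and extend it by the identity. On that plane $(V-I)^\dagger(V-I)$ is a scalar, so $\|V-I\|=\|\Psi''-\Psi\|\le\delta$. The layer $\widetilde W_j=VW_j$ is within $\delta$ of $W_j$, and its block sends $x_{j-1}$ to a nonzero multiple of $x_j$. Doing this for every $j$ gives the neighbour. ∎

*Proof of Lemma 2.* Rescale $z$ so that $\|z_a\|=\alpha\|x_a\|$. The hypothesis and Eq. (3) then give

$$\|x_b\|\le\alpha\|z_b\|\le2\alpha\|z_{b-1}\|.$$

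We first choose a phase that prevents cancellation. Distinct $l$-th roots of unity are at distance at least $4/l$. For each $j$, at most one root $\omega$ can therefore satisfy $\|x_j+\omega z_j\|<(2/l)\|z_j\|$. There are fewer than $l$ indices with $a<j<b$, so some root satisfies none of these inequalities. With that root, define

$$v_a=x_a,\qquad v_j=x_j+\omega z_j\quad(a<j<b),\qquad v_b=\omega z_b.$$

For $a<j<b$,

$$\|x_j\|+\|z_j\|\le\|v_j\|+2\|z_j\|\le(l+1)\|v_j\|.$$

The outer inequality also holds at $j=a$, since $\alpha\le1$. For $a<j\le b$,

$$v_j-L_jv_{j-1}=(x_j-L_jx_{j-1})+\omega(z_j-L_jz_{j-1})+\mathbf 1_{j=a+1}\,\omega L_jz_a-\mathbf 1_{j=b}\,x_b.$$

The four terms have norms at most $\alpha\|x_{j-1}\|$, $\alpha\|z_{j-1}\|$, $\alpha\|x_{j-1}\|$ and $2\alpha\|z_{j-1}\|$. Hence

$$\|v_j-L_jv_{j-1}\|\le3\alpha(l+1)\|v_{j-1}\|\le\tfrac\delta2\|v_{j-1}\|.$$

Appending $v$ to a chain that reaches $x_a$ shows that $\omega z_b$, and so $z_b$, is reachable. ∎

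## Appendix B: Histories under Certified Weights

We first record when a step of a history is a step of a chain. For a history $y$, put $z_j=y_j/w_j$. For $j\ge1$,

$$\|y_j\|\ge2\eta/\alpha\quad\Longrightarrow\quad\|z_j-L_jz_{j-1}\|\le\alpha\|z_{j-1}\|.\tag{B1}$$

Indeed, $w_j\|z_{j-1}\|\ge\|B_jy_{j-1}\|\ge\|y_j\|-\eta\ge\eta/\alpha$, while $\|z_j-L_jz_{j-1}\|\le\eta/w_j$.

*Proof of Lemma 3.* Suppose first that $\|y_j\|\ge2\eta/\alpha$ for all $1\le j\le t$; this includes the case $t=0$. By Eq. (B1), $z$ is an $\alpha$-chain starting at a multiple of $\psi_0$, and we are done.

Otherwise, let $a$ be the last index with $\|y_a\|<2\eta/\alpha$. Then $a<t$, because $\tau/2>2\eta/\alpha$. By Eq. (B1), $z$ is an $\alpha$-chain on $[a,t]$. Its last term is nonzero, so all its terms are nonzero, and

$$\frac{\|y_t\|}{\|y_a\|}>\frac{\tau\alpha}{4\eta}=\frac\kappa{\alpha^2}.\tag{B2}$$

We cover $[a,t]$ by witnesses, working backwards. Set $t_0=t$. While $t_i>a$, choose a witness $x^{(i)}$ at depth $t_i$, on an interval $[s_i,t_i]$, and put $t_{i+1}=\max\{a,s_i\}$. This stops at some $t_h=a$.

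The restriction of $x^{(i)}$ to $[t_{i+1},t_i]$ is an $\alpha$-chain. Its first term is reachable, because it is a nonzero term of an $\alpha$-chain that starts at a reachable vector. Define

$$r_i=\frac{w_{t_i}\|x^{(i)}_{t_i}\|}{w_{t_{i+1}}\|x^{(i)}_{t_{i+1}}\|}.$$

Equation (5) gives $r_i\le\alpha^2$ for $i<h-1$, and Eq. (6) gives $r_{h-1}\le\kappa$. Thus $\prod_{i<h}(r_i/\alpha^2)\le\kappa/\alpha^2$. Comparing with Eq. (B2), some $i$ satisfies

$$\frac{\|y_{t_i}\|}{\|y_{t_{i+1}}\|}\ge\frac{r_i}{\alpha^2}.$$

The weights cancel from this inequality, leaving the hypothesis of Lemma 2 for $x^{(i)}$ and $z$ on $[t_{i+1},t_i]$. So $z_{t_i}$ is reachable. Following $z$ from $t_i$ to $t$ shows that $y_t\in\mathcal R_t$. ∎

## Appendix C: From Leakage to a Witness

*Proof of Lemma 4.* For $j\ge1$, write $C_j=(I-\Sigma_j)^{1/2}=(I+P_j)^{-1/2}$, so that $\Sigma_j^{1/2}=P_j^{1/2}C_j$. Both $T_j$ and $C_j$ are contractions, so $\|\zeta_j\|\le1$. Next,

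$$B_jy_{j-1}=X_j\zeta_{j-1}=X_jX_j^\dagger P_j^{-1/2}C_j\zeta_j=y_j-\eta^2P_j^{-1/2}C_j\zeta_j.$$

Since $P_j\ge\eta^2I$, the last term has norm at most $\eta$. Also $y_0=\langle\psi_0|\zeta_0\rangle\psi_0$. Thus $y$ is a history and $|o_0|=\|y_0\|$.

Finally, $o_{j-1}=\langle C_j\zeta_j|T_j\xi_{j-1}\rangle=\langle C_j\zeta_j|\xi_j\rangle$. Using $1-\sqrt{1-\sigma}\le\sqrt\sigma$ on $[0,1]$,

$$|o_j-o_{j-1}|\le\|(I-C_j)\zeta_j\|\le\|\Sigma_j^{1/2}\zeta_j\|=\|y_j\|.\qquad∎$$

*Proof of Lemma 5.* For a witness at any depth other than $t$, the weight $w_t$ can appear only on the right of Eqs. (5) and (6). Those witnesses survive the doubling, so we need only a new witness at depth $t$.

Put $\zeta_{t-1}=G_t^{-1}\xi_{t-1}/g_t$. By Eq. (8), $\langle\zeta_{t-1}|G_t|\zeta_{t-1}\rangle=1$. Therefore

$$\|\zeta_{t-1}\|\le1,\qquad\|X_t\zeta_{t-1}\|\le\tau,\qquad o_{t-1}=g_t.$$

Lemma 4 gives a history $y_0,\dots,y_{t-1}$. Extend it by $y_t=B_ty_{t-1}=X_t\zeta_{t-1}$, so that $\|y_t\|\le\tau$.

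The history is large somewhere before $t$. By Lemma 4,

$$\gamma\le g_t=o_{t-1}\le\sum_{j<t}\|y_j\|.$$

There is thus a largest $s<t$ with $\|y_s\|\ge\gamma/(2l)$. As $\gamma/(2l)\ge\tau/2$, Lemma 3, applied with the old weights, gives $y_s\in\mathcal R_s$.

The history is never very small between $s$ and $t$. For $s<j<t$, the choice of $s$ gives

$$|o_{j-1}|\ge g_t-\sum_{i=j}^{t-1}\|y_i\|\ge g_t-\frac\gamma2\ge g_j+\frac\gamma2.$$

On the other hand, the Cauchy–Schwarz inequality, Eq. (8) and $g_j\le1$ give

$$|o_{j-1}|\le g_j\,\langle\zeta_{j-1}|G_j|\zeta_{j-1}\rangle^{1/2}\le g_j+\frac{\|X_j\zeta_{j-1}\|}\tau.$$

Since $X_j\zeta_{j-1}=B_jy_{j-1}$, we obtain

$$\|y_j\|\ge\frac{\gamma\tau}2-\eta\ge\frac{\gamma\tau}4\ge\frac{2\eta}\alpha\qquad(s<j<t).\tag{C1}$$

Let $x_j=y_j/w_j$, again with the old weights. By Eqs. (B1) and (C1), and because the last step is exact, $x$ is an $\alpha$-chain on $[s,t]$. Its first term is reachable, and its terms before $t$ are nonzero. The doubled weight satisfies $2w_t\|x_t\|\le2\tau$, and by Eq. (2),

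$$2\tau=\alpha^2\frac\gamma{2l}\le\alpha^2w_s\|x_s\|,\qquad 2\tau=\kappa\frac{\gamma\tau}4\le\kappa\, w_j\|x_j\|\quad(s<j<t).$$

These are Eqs. (5) and (6). The case $j=s$ of Eq. (6) follows from Eq. (5). ∎

## Appendix D: Circuits for the Transport

By a block encoding we mean one with normalisation one, as in Eq. (1). For an odd function $f$ and a singular value decomposition $Y=\sum_i\sigma_i|u_i\rangle\langle v_i|$, write $f(Y)=\sum_if(\sigma_i)|u_i\rangle\langle v_i|$.

We use two results from Ref. [16], Corollary 18 and Lemma 22. Let $p$ be a real odd polynomial of degree $D$, bounded by one on $[-1,1]$.

- A block encoding of $p(Y)$ can be built from $O(D)$ uses of a block encoding of $Y$ and its inverse. The circuit can be computed in polynomial time [21].
- For contractions $Y$ and $Y'$, we have $\|p(Y)-p(Y')\|\le4D\sqrt{\|Y-Y'\|}$.

By Jackson's theorem, an odd $K$-Lipschitz function $f:[-1,1]\to[-1,1]$ is within $\nu/2$ of such a polynomial of degree $O(K/\nu)$. Together these facts give:

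$(\ast)$ *A block encoding of $f(Y)$ with error $\nu$ can be built from $O(K/\nu)$ uses of a block encoding of $Y$ with error at most a constant times $\nu^4/K^2$.*

*Proof of Lemma 6.* Put $B_1'=B_1|\psi_0\rangle\langle\psi_0|$ and $B_j'=B_j$ for $j>1$. On $\mathbb C^{t+1}\otimes\mathbb C^{2^n}$, define

$$M_t=\sum_{j=1}^t\big(|j\rangle\langle j|\otimes I-|j\rangle\langle j-1|\otimes B_j'\big),\qquad Q_t=I+\eta^{-2}M_t^\dagger M_t.$$

We claim that for $t\ge1$,

$$\Sigma_t=(\langle t|\otimes I)\,Q_t^{-1}\,(|t\rangle\otimes I).\tag{D1}$$

The quadratic form of $Q_t$ is

$$\sum_{j=0}^t\|y_j\|^2+\eta^{-2}\sum_{j=1}^t\|y_j-B_j'y_{j-1}\|^2.$$

The inverse of the right side of Eq. (D1) is a Schur complement. Its quadratic form is the minimum of this expression over $y_0,\dots,y_{t-1}$. For $S>0$, the Woodbury identity gives

$$\min_v\big\{\langle v|S^{-1}|v\rangle+\eta^{-2}\|y-Bv\|^2\big\}=\langle y|(BSB^\dagger+\eta^2I)^{-1}|y\rangle.$$

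Eliminate $y_0,y_1,\dots$ in order, starting with $S=I$. After $y_{j-1}$ is eliminated and $\|y_j\|^2$ is added, the form on $y_j$ is $P_j^{-1}+I=\Sigma_j^{-1}$. This proves Eq. (D1).

One query and a rotation give a block encoding of $B_j/\Lambda$. Hence $M_t/(1+\Lambda)$ has a block encoding with $O(l)$ queries. So does $Q_t/N$, where $N=1+(1+\Lambda)^2/\eta^2$, and its spectrum lies in $[1/N,1]$.

We now apply $(\ast)$ three times. A function specified on $[\sigma,1]$ is extended linearly to vanish at zero, and then made odd.

1. Apply $1/(Nx)$ on $[1/N,1]$ to $Q_t/N$. The Lipschitz constant is $N$. This gives $Q_t^{-1}$, and hence $\Sigma_t$ by Eq. (D1).
2. Apply $\sqrt x$ on $[\eta^2/2,1]$, an interval containing the spectrum of $\Sigma_t$. The Lipschitz constant is $\sqrt2/\eta$. This gives $\Sigma_t^{1/2}$, and hence $X_{t+1}/\Lambda$. For $X_1$, we encode the projector $\Sigma_0$ directly.
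3. Apply $\Lambda x/\sqrt{\Lambda^2x^2+r^2}$ to $X_j/\Lambda$, with $r=\eta$ or $r=\tau$. The Lipschitz constant is at most $\Lambda/\eta$. This gives $T_j$ or $F_j$.

The nesting depth is three for every $l$. A final error of $\eta/l$ therefore costs $\mathrm{poly}(l,1/\delta)$ queries. Apply the resulting block encodings in sequence to $\psi_0$, each with its own ancillas. All the blocks are contractions, so the errors add to at most $\eta$. ∎

## Appendix E: Correctness and Cost of the Calibration

*Proof of Theorem 1.* We bound the cost first. Whenever step 2 is entered, every ratio $w_j/w_{j-1}$ is at most $\Lambda$. Lemma 6 then applies, and $\alpha^{2j}\le w_j\le\Lambda^j$. Between deletions there are thus at most

$$1+\sum_{j=1}^lj\log_2(\Lambda/\alpha^2)$$

doublings. There are at most $l$ deletions, so the number of rounds is $O(l^3\log(2l/\delta))$.

The success probabilities of the circuits in Lemma 6 are within $2\eta$ of $\|\xi_{j-1}\|^2$ and $\|\phi_j\|^2$. Estimate each to within $\gamma^2/4$. Since $4\eta\le\gamma^2/2$, their difference is within $\gamma^2$ of $g_j^2$. The square root of its positive part is within $\gamma$ of $g_j$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(l,1/\delta)\log(2/\beta)$ samples make every estimate accurate with probability at least $1-\beta$. We assume this event from now on.

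*The weights stay certified.* They are certified after step 1. In step 4 we have $g_t>(3t-1)\gamma$, while $g_j\le(3t-2)\gamma$ for $0\le j<t$. Lemma 5 therefore applies.

*Deletions are valid.* Suppose $w_t/w_{t-1}>\Lambda$, and let $x$ be a witness at depth $t$. Then $x_{t-1}$ is reachable, and Eq. (6) gives $\|x_t\|\le\alpha\|x_{t-1}\|$. By Eq. (3), $\|L_tx_{t-1}\|\le2\alpha\|x_{t-1}\|$. The vector $v=\alpha\|x_{t-1}\|\psi_0$ thus satisfies

$$\|v-L_tx_{t-1}\|\le3\alpha\|x_{t-1}\|\le\tfrac\delta2\|x_{t-1}\|.$$

Hence $\psi_0\in\mathcal R_t$. By concatenating chains, every vector reachable at the end of the shortened stack is reachable at the end of the original one. This includes the case where no layers remain.

*The returned circuit is correct.* Suppose step 3 stops on a stack of depth $t\le l$. Every leakage is then at most $4l\gamma$, so Eq. (9) gives

$$\|\phi_t\|^2\ge1-16l^3\gamma^2\ge\tfrac34.$$

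Let $\tilde\phi$ be the actual unnormalised output of the returned circuit. Then $\|\tilde\phi-\phi_t\|\le\eta$, so the success probability is $\|\tilde\phi\|^2\ge1/2$.

Apply Lemma 4 to $\zeta_{t-1}=G_t^{-1/2}\xi_{t-1}$, which has norm at most one. The resulting history satisfies $B_ty_{t-1}=X_t\zeta_{t-1}=\tau\phi_t$. Appending $y_t=\tau\tilde\phi$ gives a history of depth $t$, since the last error is at most $\tau\eta\le\eta$. As $\|y_t\|\ge\tau/2$, Lemma 3 shows that $\tilde\phi$ is reachable. Lemma 1 completes the proof. ∎

## Appendix F: Bounds for Stable Losses

*Proof of Theorem 2.* For (a), calibrate once with $\beta=1/10$. Run the returned circuit $O(\varepsilon^{-2})$ times, and average the measured value of $O$ over the successful runs. With probability at least $2/3$ overall, the average is within $\varepsilon$ of $\mu(\widetilde W)$ for some $\delta$-neighbour $\widetilde W$. Since $W$ is its own neighbour, $|\mu(\widetilde W)-\mu(W)|\le\Delta_\delta(W)$.

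For (b), let $W'$ and $W''$ be $\delta'$-neighbours of $W$. Their queries differ by at most $2\delta'$ in norm. The final states of the algorithm therefore differ by at most $2q\delta'\le1/4$, and so does the probability of any event. If $|\mu(W')-\mu(W'')|>2\varepsilon$, the estimate would lie within $\varepsilon$ of $\mu(W')$ with probability at least $2/3$ on $W'$ and at most $1/3$ on $W''$. This is a contradiction. ∎

## Appendix G: Hardness of the FF-S-LCU Loss

Encode $n-1$ qubits by appending their parity, $|x\rangle\mapsto|x\rangle|x_1\oplus\dots\oplus x_{n-1}\rangle$. A Pauli string $\sigma$ is then represented by whichever of $\sigma\otimes I$ and $\sigma\otimes X$ commutes with $Z^{\otimes n}$; call it $\bar\sigma$. Up to a phase, $\bar\sigma$ is a product of an even number of Majorana operators $c_\mu$. It is Gaussian, because $c_\mu c_\nu=\exp(\tfrac\pi2c_\mu c_\nu)$ for $\mu\ne\nu$.

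With $r=(\cos\frac\pi8+\sin\frac\pi8)^{-1}\ge1/\sqrt2$, the operator

$$r\,e^{i\pi\bar\sigma/8}=r\cos\tfrac\pi8\,I+r\sin\tfrac\pi8\,(i\bar\sigma)$$

is a layer with $k=2$. These rotations generate the Hadamard, $T$ and CNOT gates exactly, up to phases. Any BQP computation, amplified to error $1/4$, is thus an FF-S-LCU with $|\mu|\ge1/2$, and the sign of $\mu$ gives the answer.

For $\delta=1/(100l)$, the product $\widetilde A$ of the layers of any neighbour satisfies

$$\|r^{-l}\widetilde A-r^{-l}A\|\le(1+\sqrt2\,\delta)^l-1<0.015.$$

Since $r^{-l}A$ is unitary, the output state moves by at most $0.03$ and the loss by at most $0.06$. Hence $\Delta_\delta\le1/4$, which proves BQP-hardness of the stable problem.

The projector $(I+Z_a)/2$ is also a layer with $k=2$, and it postselects qubit $a$. Without the stability promise, the problem is therefore hard for PostBQP = PP [1]. ∎

## Appendix H: Continuous Time

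*Proof of Corollary 3.* Put $\delta'=\delta/250$. A truncated Taylor series [7] gives a block encoding of an operator within $\delta'$ of $e^H/e$, using $O(\log(1/\delta'))$ queries. Apply Theorem 1 to $l$ copies of this layer, with tolerance $\delta'$ and $\beta=1/10$, and repeat the returned circuit a constant number of times.

The blocks of the resulting neighbour satisfy $\|e\widetilde L_j-e^H\|\le2e\delta'$. Thus $e\widetilde L_j=e^H(I+D_j)$, where $\|D_j\|\le2e^2\delta'\le1/2$.

The path $\Phi_j(s)=e^{sH}(I+sD_j)$, for $0\le s\le1$, joins $I$ to $e\widetilde L_j$. It solves $\dot\Phi_j=(H+E)\Phi_j$ with

$$E=e^{sH}D_j(I+sD_j)^{-1}e^{-sH},\qquad\|E\|\le4e^4\delta'\le\delta.$$

Concatenating these paths gives the required evolution, with $u(l)$ proportional to $\widetilde L_l\cdots\widetilde L_1\psi_0$. ∎
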